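# A Limit Law for Conjugate Gradients with Rounded Lanczos Vectors on Strakoš Matrices

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine the iteration count of the conjugate gradient method for Strakoš's matrices without a statistical assumption on the rounding errors. The method is taken in Lanczos form: each step is evaluated exactly, and the new vector is rounded to $p$ bits in any rounding mode. The eigenvectors are Haar distributed. The order $N$ tends to infinity with $p/(N\log N)\to\infty$, and the condition number, the parameter $\rho$, and the tolerance are scaled with $p$. For $\rho$ up to an explicit value $\rho^*$, the count obeys an explicit law with probability tending to one. It can exceed any fixed multiple of $N$. Beyond $\rho^*$ we obtain upper and lower bounds. If a delay occurs at $\rho^*$ and the tolerance is not too small, then $\rho^*$ is asymptotically the value at which convergence is slowest, and it decreases as the tolerance is tightened.

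## 1. INTRODUCTION

Consider a system $Ax=b$ with a symmetric positive definite matrix of order $N$ and $\|b\|=1$. In Lanczos form, the conjugate gradient method (CG) with zero initial guess reads

$$\begin{aligned}
&q_{-1}=0,\qquad \beta_0=0,\qquad \hat q_0=b,\\
&q_k=\text{stored value of }\hat q_k,\qquad \alpha_k=q_k^TAq_k,\\
&\beta_{k+1}\hat q_{k+1}=Aq_k-\alpha_kq_k-\beta_kq_{k-1},\qquad \|\hat q_{k+1}\|=1,\quad\beta_{k+1}\ge0,\\
&x^k=(q_0,\dots,q_{k-1})T_k^{-1}e_1 .
\end{aligned}\tag{1.1}$$

Here $T_k$ is tridiagonal, with diagonal $\alpha_0,\dots,\alpha_{k-1}$ and off-diagonal $\beta_1,\dots,\beta_{k-1}$. The process stops if some $\beta_{k+1}$ vanishes. With exact storage this happens within $N$ steps.

Jennings [5] noticed that large outlying eigenvalues make CG sensitive to rounding. Strakoš [15] introduced a family of spectra, with a parameter $\rho$, which has become the standard test of this effect. He found that the iteration count has a peak, far above $N$, at a critical value of $\rho$. The peak moves when the tolerance changes, and he left this unexplained.

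Building on Paige [11], Greenbaum [3] showed that a perturbed process is an exact process for a matrix with eigenvalues in small intervals about those of $A$. Chen [2] recently reduced the intervals to the order of the roundoff. This gives upper bounds for the iteration count (see also Notay [10]), and experiments suggest that they are realistic [4].

Lower bounds are more difficult, because the exact process satisfies every bound on the local errors. Musco, Musco, and Sidford [9] bound from below the degree of polynomials that are small on such intervals. As Kelner [6] points out, this is not a lower bound for the computation. Sinha [13] follows individual roundings in special examples of order two. For exact arithmetic, an asymptotic theory is due to Beckermann and Kuijlaars [1].

Our aim is to prove that the delay occurs for typical matrices under deterministic rounding, and to find its size. Let $u$ be the unit roundoff, and let $n_0\le N$ be the asymptotic count of exact CG, given by (3.1) below. We show that rounding changes it to

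$$\nu\,\Psi(n_0/\nu),\qquad \nu=\sqrt{\log u/\log\rho}.$$

The function $\Psi$ is explicit and piecewise linear. It equals the identity on $[0,\sqrt2]$ and then grows exponentially. The result holds in the high precision limit of Section 2, for random eigenvectors, and for the implementation (1.1), in which only the stored vectors are rounded.

The main difficulty is that the computation may last longer than $N$ steps. By then it has essentially seen the whole matrix, so no fresh randomness is available. We overcome this by counting all trajectories that converge too fast and showing that none of them fits the randomly rotated floating-point grid.

## 2. THE ITERATION COUNT: DESCRIPTION OF THE MODEL

As in [15], but scaled so that $\lambda_N=1$ and $\lambda_1=1/\kappa$, let

$$\lambda_i=\lambda_1+\frac{i-1}{N-1}(\lambda_N-\lambda_1)\rho^{N-i},\qquad A=GDG^T,\qquad b=G\eta. \tag{2.1}$$

Here $D=\operatorname{diag}(\lambda_i)$, the orthogonal matrix $G$ is Haar distributed, and $\eta$ is a given unit vector with $|\eta_i|\ge N^{-3}$. Normalized uniform random coordinates, as used in [15], satisfy this condition with probability tending to one.

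Let $u=2^{-p}$. Floating-point numbers are binary, with a $p$ bit significand and unrestricted exponent.

DEFINITION 2.1. A *run* is a sequence (1.1) in which each $q_k$ is a floating-point vector and $\|q_k-\hat q_k\|\le4u$. For a run, $k(\rho,L)$ is the first $k$ with $\|x-x^k\|\le10^{-L}\|x\|$.

Rounding to nearest, chopping, and directed or stochastic rounding all produce runs.

We let $N\to\infty$ with $p/(N\log N)\to\infty$. Writing $M=u^{-1/N}$, we set

$$\kappa=M^{c},\qquad \rho^N=M^{-a},\qquad 10^{-L}=u^{\ell}, \tag{2.2}$$

where $a,c>0$ and $0<\ell<1$ are fixed. Thus $\kappa u\to0$, and a fixed $\rho$ corresponds to $p$ proportional to $N^2$. We put

$$\nu=\sqrt{\log u/\log\rho}=N/\sqrt a,\qquad \sigma=c/\sqrt a .$$

For $0\le y_0<1$, let $y$ be the continuously differentiable, piecewise quadratic solution of

$$y''=\lfloor y\rfloor+1,\qquad y(0)=y_0,\qquad y'(0)=0. \tag{2.3}$$

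Unless stated otherwise $y_0=0$, and in that case we write $\Psi=y'$. At the point where $y=m$ is a positive integer, we have $y'^2=m(m+1)-2y_0$. Hence $\Psi$ has slope $m$ while

$$\sqrt{m(m-1)}<\Psi<\sqrt{m(m+1)} .$$

This piece has length $1/m+O(m^{-3})$, so $\Psi(t)$ is asymptotic to a constant multiple of $e^t$.

## 3. THE ITERATION COUNT: RESULTS AND DISCUSSION

Define

$$n_0=\frac{\log\kappa}{\log(1/\rho)}+\sqrt{\frac{2L\log10}{\log(1/\rho)}}=\nu\bigl(\sigma+\sqrt{2\ell}\bigr). \tag{3.1}$$

Exact CG needs $(1+o(1))\min(n_0,N)$ steps; see the end of Section 4. Let $\rho^*$ and $a^*$ be the values at which $n_0=N$. Then

$$\sqrt{a^*}=\sqrt{\ell/2}+\sqrt{\ell/2+c},\qquad
\log\frac1{\rho^*}=\frac{\bigl(\sqrt{L\log10}+\sqrt{L\log10+2N\log\kappa}\,\bigr)^2}{2N^2}. \tag{3.2}$$

Put

$$K(a)=\begin{cases}\Psi(\sigma+\sqrt{2\ell})/\sqrt a, & a\ge a^*,\\[2pt]
y'(\sqrt a)/\sqrt a\quad\text{with } y_0=\ell-\tfrac12(\sqrt a-\sigma)_+^2, & a\le a^*.\end{cases}$$

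This function is jointly continuous in $a$ and $\ell$. Within the model of Section 2, our results make three points.

(1) For $\rho\le\rho^*$ the iteration count is asymptotic to $K(a)N$.

(2) In a stated range of parameters, $\rho^*$ is the critical value.

(3) The rounding rule does not affect these conclusions.

### Point (1)

THEOREM 3.1. *Assume the model of Section 2, and let $\varepsilon>0$.*

(A) *For large $N$, every $G$, and every run, $k(\rho,L)\le(K(a)+\varepsilon)N$. This is uniform for $a$ in compact subsets of $(0,\infty)$.*

(B) *With probability tending to one, $G$ is such that every run satisfies*
$$k(\rho,L)\ge\nu\,\Psi\bigl(\min(n_0,N)/\nu\bigr)-\varepsilon N .$$

*In particular, if $\rho\le\rho^*$, then with probability tending to one every run satisfies*
$$\bigl|k(\rho,L)-\nu\,\Psi(n_0/\nu)\bigr|\le\varepsilon N .$$

The proof occupies Sections 4–6.

For $\rho\le\rho^*$, a delay of order $N$ occurs exactly when $n_0>\sqrt2\,\nu$. At $\rho^*$ the count is about $N\Psi(\sqrt{a^*})/\sqrt{a^*}$, which exceeds any prescribed multiple of $N$ if $c$ is large. If $p=o(N^2)$, a fixed range of $a$ corresponds to an interval of $\rho$ whose length tends to zero. A small change of $\rho$ can then change the count by a large factor.

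### Point (2)

THEOREM 3.2. *In the model of Section 2, suppose that $a^*>2$ and $\ell^2+2c\ell\le1$. Let $I\subset(0,\infty)$ be a compact interval containing $a^*$, and let $\varepsilon>0$. With probability tending to one, however a run is chosen for each $a\in I$, every maximizer of $k(\rho,L)$ over $I$ satisfies $|a-a^*|<\varepsilon$.*

*Proof.* We use Theorem 3.1(A) on $I$ and (B) at $a^*$. It remains to show that $a^*$ is the only maximizer of $K$. Clearly $K$ is strictly decreasing for $a\ge a^*$.

Let $a\le a^*$ and $t=1/a$. Integrate $dy'/y''$ and use $1/j=\sum_{m\ge j}1/(m(m+1))$. After division by $\sqrt a$ this gives

$$1=\sum_{m\ge1}\frac{\min(K,k_m)}{m(m+1)},\qquad k_m^2=\bigl(m(m+1)-2\ell\bigr)t+(1-ct)_+^2 . \tag{3.3}$$

For $t>1/a^*$ we have

$$c(1-ct)_+<c(1-c/a^*)=\sqrt{\ell^2+2c\ell}-\ell\le1-\ell .$$

Hence every $k_m$ is strictly increasing in $t$. At $a^*$ we have $k_1=\sqrt{2/a^*}<1\le K(a^*)$. If $K(a)\ge K(a^*)$ for some $a<a^*$, no term of (3.3) would be smaller than at $a^*$, and the first would be larger. This is impossible. ∎

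By (3.2), $\rho^*$ decreases with $L$, as Strakoš observed, and does not involve the precision. It is the value at which the requested accuracy first requires all $N$ eigenvalues to be resolved.

The law also explains the loss of acceleration for $\rho\le\rho^*$. The accuracy $u^\ell$ is reached when $2\ell=(\Psi^{-1}(k/\nu)-\sigma)^2$. In exact arithmetic $\Psi^{-1}$ is replaced by the identity, and the number of correct digits grows quadratically with $k$. With rounding it eventually grows only quadratically with $\log k$.

For $N=24$ and $\kappa=10^3$, formula (3.2) gives $0.72$ at $L=\frac12$ and $0.62$ at $L=10$. The values reported in [15] are about $0.9$ and $0.68$. Those experiments lie outside our asymptotic regime, so the comparison is only indicative.

### Point (3)

Theorem 3.1(B) holds for all runs simultaneously. Even a rule that knows $G$ and the whole future cannot avoid the delay by its choice of rounding directions.

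Some $G$ must be excluded. There is a $G$ for which $A$ is tridiagonal and $b=e_1$, and then rounding to nearest commits no error; cf. [12].

## 4. THE UPPER BOUND

All step numbers below are $O(N)$, and $N$ is large. The letter $C$ denotes constants that do not depend on the auxiliary parameters $\varepsilon$ and $H$. Constants in $O(\cdot)$ may depend on all fixed parameters. We often use

$$N^{O(1)}=M^{o(1)},\qquad M^{O(1)}=u^{o(1)},\qquad N^{O(N)}=u^{o(1)},\qquad M^N=1/u .$$

An *orbit* is a sequence

$$z_k=\hat z_k+f_k,\qquad f_k\in[-5u,5u]^N,$$

where $\hat z_k,\alpha_k,\beta_k$ are defined by (1.1) with $D,\eta,z$ in place of $A,b,q$. Orbits do not involve $G$. Every run gives the orbit $z_k=G^Tq_k$.

Since $\|z_k\|=1+O(\sqrt N u)$, induction gives $\beta_k=O(N)$. The recurrence gives $\beta_{k+1}z_k^Tz_{k+1}=-\beta_kz_{k-1}^Tz_k+O(N^2u)$, so

$$\beta_kz_{k-1}^Tz_k=O(N^3u). \tag{4.1}$$

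We use Chen's form of Greenbaum's theorem ([2, Section 5]; explicit constants are in [7, Proposition 3.2]).

*Suppose that unit vectors satisfy $k$ steps of the Lanczos recurrence for a symmetric matrix with residuals of norm at most $\epsilon$, and that the inner products of consecutive vectors, multiplied by the corresponding $\beta_j$, have modulus at most $\epsilon$. Then the same coefficients are generated by the exact Lanczos process for a symmetric matrix whose eigenvalues lie within $O(k^3)\epsilon$ of the original ones.*

Consequently the polynomials

$$P_j(\lambda)=\frac{\det(\lambda I-T_j)}{\beta_1\cdots\beta_j},\qquad j\le k,$$

are orthonormal for a probability measure $\mu$ supported within $Mu$ of the spectrum of $D$. All eigenvalues of $T_k$ are at least $\lambda_1-Mu$. From the recurrence,

$$\|b-Ax^k\|=\frac{1+o(1)}{|P_k(0)|}+O(M^Cu), \tag{4.2}$$

where the first term is absent if $\beta_k=0$. The relative error is within a factor $\kappa=u^{o(1)}$ of this residual norm.

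Put $s_i=(N-i)/\nu$, so that $\rho^{N-i}=u^{s_i/\nu}$. By (2.1),

$$\rho^{N-i}/(2N)\le\lambda_i-\lambda_j\le\rho^{N-i},\qquad j<i. \tag{4.3}$$

Let $0\le X\le\sqrt a$, with $y_0=0$ unless $X=\sqrt a$. Put $Y_i=y((X-s_i)_+)$. Let $m_i=\lfloor Y_i\rfloor+1$ if $s_i\le X$, and $m_i=0$ otherwise. Then $0\le m_i-Y_i\le1$. Define

$$\Omega_X(\lambda)=u^{-y(X)}\prod_i(\lambda-\lambda_i)^{m_i}.$$

LEMMA 4.1. *The degree of $\Omega_X$ is $\nu y'(X)+O(1)$. Uniformly in $X$,*

$$|\Omega_X(0)|=u^{-y((X-\sigma)_+)+o(1)},\qquad |\Omega_X(-1)|=u^{-y(X)+o(1)},$$

$$|\Omega_X(\lambda)|=|\lambda-\lambda_i|^{m_i}\,u^{-Y_i+o(1)}\qquad\text{if }|\lambda-\lambda_i|\le u^{1/2}.$$

*For fixed $X<s<\sqrt a$, we have $|\Omega_X|=u^{o(1)}$ on the circle $|\lambda-\lambda_1|=u^{s/\nu}$.*

*Proof.* The degree is a Riemann sum for $\nu\int_0^Xy''$. In the four cases take $s=\sigma$, $0$, $s_i$, and the given $s$. By (4.3), the distance to a zero $\lambda_j$ is $N^{O(1)}u^{\min(s,s_j)/\nu}$. The exceptions are $j=i$ in the third case, which is displayed, and $j=1$ in the first, which contributes only $M^{O(1)}$. Finally,

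$$\frac1\nu\sum_jm_j\min(s,s_j)=\int_0^X\min(s,t)\,y''(X-t)\,dt+o(1)=y(X)-y((X-s)_+)+o(1).\qquad∎$$

*Proof of Theorem 3.1(A).* Since $m_i\ge Y_i$, the norm of $\Omega_X$ in $L^2(\mu)$ is at most $u^{o(1)}$. Let $k\ge\deg\Omega_X$, and suppose the run has not stopped. Expansion of $\Omega_X$ in the $P_j$, and the minimal property of monic orthogonal polynomials, give

$$\max_{j\le k}|P_j(0)|\ge u^{-y((X-\sigma)_+)+o(1)},\qquad \beta_1\cdots\beta_k\le u^{y(X)+o(1)} . \tag{4.4}$$

Choose $X$ and $y_0$ as in the definition of $K(a)$, but with $\ell$ replaced by a slightly larger $\ell_1<1$. Thus $X=\min(\sqrt a,\sigma+\sqrt{2\ell_1})$ and $y((X-\sigma)_+)=\ell_1$. Now (4.2) and the continuity of $K$ give the assertion. All estimates are locally uniform in $a$. ∎

For exact CG, replace (2.3) by $y''=1$ and take simple zeros. The same argument gives the upper bound $\min(n_0,N)+o(N)$. Lagrange interpolation at these zeros, with $|P_j(\lambda_i)|\le1/|\eta_i|$, gives the matching lower bound.

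## 5. THE VOLUME OF THE FAST ORBITS

In this section the $f_k$ are independent and uniform in $[-5u,5u]^N$. This is only a means of measuring sets of orbits. An event is *negligible* if its probability is at most $u^{\gamma N}$ for some fixed $\gamma>0$.

Fix $0<X<\sqrt a$ and $\ell'>y((X-\sigma)_+)$, and put $n=\lfloor\nu\Psi(X)\rfloor$.

PROPOSITION 5.1. *There is $\gamma\in(0,1)$ such that, for every fixed $H$ and large $N$, the following hold with probability at least $1-u^{\gamma N}$:*

(a) $\beta_k\ge M^{-a-1}$ *for* $1\le k\le n$;

(b) $|P_k(0)|\le u^{-\ell'}$ *for* $k\le n$;

(c) $\bigl\|\sum_{j\le n}h_jz_j\bigr\|\ge u^{1-\gamma}$ *for all integer vectors $h$ with* $0<\|h\|_\infty\le M^H$.

Property (b) says that convergence is slow. Property (c) will allow us to pass to floating-point vectors.

Call an orbit *regular up to $k$* if $\beta_1,\dots,\beta_k\ge\frac12M^{-a-1}$. For a given index $i$ put

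$$R_j=|z_{j-1}(i)|+|z_j(i)| .$$

There is a constant $C_0$ with two properties along regular orbits.

(S1) In one step, $R_j+u$ increases or decreases by a factor of at most $M^{C_0}$.

(S2) If the errors in a stretch of at most $N/(10C_0)$ steps are changed arbitrarily within their cubes, the vectors and coefficients in that stretch change by at most $u^{4/5}$. The change agrees with its linearization up to $u^{3/2}$.

Property (S1) follows by reading the recurrence in both directions. For (S2), the first two derivatives of one step with respect to $(z_{j-1},z_j,\beta_j,f_{j+1})$ are bounded by $M^{C_0}$ while $\beta_{j+1}\ge M^{-a-2}$. The product of these bounds over the stretch is at most $u^{-1/10}$.

Let $0<\varepsilon<1/100$. Call $i$ *deep* at time $k$ if $R_j<u^{1/2+3\varepsilon}$ for some $j\le k$.

LEMMA 5.2. *The event that, for some $k\le n$, the orbit is regular up to $k$ and has more than $\varepsilon N$ deep indices is negligible.*

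*Proof.* We use integrals of Uhlenbeck's type, known from the discrete Neumann system [8]:

$$F_i(v,w)=v_iw_i-\sum_{l\ne i}\frac{W_{il}^2}{\lambda_i-\lambda_l},\qquad W_{il}=v_iw_l-v_lw_i .$$

Write $F_i(j)=F_i(z_j,\beta_jz_{j-1})$. Then $F_i(0)=0$ and $|F_i(j)|\le M^CR_j^2$.

*Increments.* Let $(v,w)=(z_j,\beta_jz_{j-1})$ and $r=(D-\alpha_jI)v-w$. Before the error is added, the next pair is $(v',w')=(r/\beta_{j+1},\beta_{j+1}v)$. We have $W'_{il}=W_{il}+(\lambda_i-\lambda_l)v_iv_l$, and therefore

$$F_i(v',w')-F_i(v,w)=v_i(r_i-w_i)(1-\|v\|^2)+v_i^2\,v^T(r-w).$$

By (4.1) this is $O(M^CuR_j^2)$. Adding $f_{j+1}$ to $v'$ gives

$$F_i(j+1)-F_i(j)=\phi_j\,f_{j+1}(i)+O\bigl(M^Cu(R_j^2+u)\bigr),\qquad |\phi_j|\le M^CR_j, \tag{5.1}$$

where $\phi_j=(\partial F_i/\partial v_i)(v',w')$. In particular all $F_l$ remain $O(M^Cu)$.

To bound $\phi_j$ from below, put $[v,w]=\sum_{l\ne i}v_lw_l/(\lambda_i-\lambda_l)$. Then

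$$F_i=v_iw_i(1+2[v,w])-v_i^2[w,w]-w_i^2[v,v],$$

and so $(\partial F_i/\partial v_i)^2=\Theta w_i^2-4[w,w]F_i$. Here, by partial fractions,

$$\Theta=(1+2[v,w])^2-4[v,v][w,w]=1+4\sum_{l\ne i}\frac{F_l+W_{li}^2/(\lambda_l-\lambda_i)}{\lambda_i-\lambda_l}.$$

At $(v',w')$ we have $\Theta=1+o(1)$ if $R_j\le u^\varepsilon$. Hence

$$|\phi_j|\ge M^{-C}|z_j(i)|\qquad\text{if } R_j\le u^\varepsilon\text{ and }|z_j(i)|\ge u^{1/3}. \tag{5.2}$$

*A deep index requires a cancellation.* Divide time into $B=O(1)$ blocks of length $d=\lfloor\varepsilon N/C_0\rfloor$, and put $\gamma_1=\varepsilon/B$. By (S1), $R_j+u$ changes by a factor of at most $u^{-\varepsilon}$ in $d$ steps.

Suppose $R_{j_1}<u^{1/2+3\varepsilon}$, and put $R^*(s)=\max_{s\le j\le j_1}R_j$. Since $R_0\ge N^{-4}$, there is a last time before $j_1$ with $R_j\ge u^\varepsilon$. At the next block boundary, $\frac12u^{2\varepsilon}\le R^*\le u^\varepsilon$.

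From there, advance by whole blocks until $R^*(s+d)\le u^{\gamma_1}R^*(s)$. Up to that moment $R^*(s)\ge\frac12u^{3\varepsilon}$, which ensures $s+d\le j_1$. Thus such a boundary $s$ exists. With $R=R^*(s)$ we have $\frac12u^{3\varepsilon}\le R\le u^\varepsilon$. Summing (5.1) from $s+d$ to $j_1$ gives

$$|F_i(s+d)|\le M^C\bigl(u^{1+6\varepsilon}+u^{1+\gamma_1}R\bigr)\le M^Cu^{1+\gamma_1}R .$$

The maximum $R$ is attained in the block. By (S1) and (5.2), $|\phi_j|\ge M^{-C}R$ for some $j$ with $s\le j<s+d$.

Let $\bar\phi_j$ be the value of $\phi_j$ when $f_{s+1},\dots,f_{s+d}$ are set to zero. By (S2), $|\phi_j-\bar\phi_j|\le u^{1/2}$. Thus the $\bar\phi_j$ are not all zero, and (5.1) gives

$$\Bigl|F_i(s)+\sum_{s\le j<s+d}\bar\phi_j\,f_{j+1}(i)\Bigr|\le M^Cu^{1+\gamma_1}\max_j|\bar\phi_j| . \tag{5.3}$$

*Probability.* Given $f_0,\dots,f_s$, the numbers $F_i(s)$ and $\bar\phi_j$ are fixed. The events (5.3) for different $i$ are then independent, and each has probability at most $M^Cu^{\gamma_1}$. If more than $\varepsilon N$ indices are deep, at least $\varepsilon N/B$ of them share the same $s$. This has probability at most $B\,2^N(M^Cu^{\gamma_1})^{\varepsilon N/B}$. ∎

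LEMMA 5.3. *If an orbit is regular up to $k\le n$ and $i$ is not deep at time $k$, then $|P_j(\lambda)|\le u^{-C\varepsilon}$ for $j\le k$ and all complex $\lambda$ with $|\lambda-\lambda_i|\le u^{1+7\varepsilon}$.*

*Proof.* Put $v_j=(z_j(i),\beta_jz_{j-1}(i))^T$, let $v_j^\perp$ be its rotation by a right angle, and define

$$S_j(\lambda)=\begin{pmatrix}(\lambda-\alpha_j)/\beta_{j+1}&-1/\beta_{j+1}\\ \beta_{j+1}&0\end{pmatrix},\qquad
U_j=\Bigl(v_j,\ \frac{u\,v_j^\perp}{\|v_j\|^2}\Bigr),\qquad Z_j=U_{j+1}^{-1}S_jU_j .$$

Then $P_j(\lambda)$ is the first entry of $U_jZ_{j-1}\cdots Z_0e_1/z_0(i)$. Also $\|U_j\|\le M^C$ and $\|U_j^{-1}\|\le M^C/u$.

At $\lambda=\lambda_i$ we have $S_jv_j=v_{j+1}-f_{j+1}(i)e_1$ and $\det Z_j=1$. It follows that, entrywise,

$$|Z_j-I|\le M^C\begin{pmatrix}u/R_j&u/R_j^2\\ R_j&u/R_j\end{pmatrix}.$$

Moving $\lambda$ within the disc adds $O(M^Cu^{7\varepsilon})$.

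Divide time into blocks of length $\lfloor N/(8C_0)\rfloor$. Their number does not depend on $\varepsilon$. By (S1), in each block either $R_j\le2u^{1/8}$ throughout or $R_j\ge u^{1/4}$ throughout. Up to errors $O(M^Cu^{7\varepsilon})$, the $Z_j$ are unit upper triangular in the first case and unit lower triangular in the second.

Any product of these triangular matrices within a block has norm at most $\Gamma=M^Cu^{-6\varepsilon}$, because their off-diagonal entries add. With the errors included, the norm is at most $\Gamma(1+\Gamma M^Cu^{7\varepsilon})^n\le2\Gamma$. Multiplying over the blocks completes the proof. ∎

*Proof of Proposition 5.1.* Fix $X<X_0<X_1<X_2<\sqrt a$ with $y((X_0-\sigma)_+)<\ell'$. We take $\varepsilon$ small in terms of these numbers and of $\tau$ below, and discard the event of Lemma 5.2.

Suppose the orbit is regular up to $j\le n$. Let $X'\le X_0$ satisfy $\nu\Psi(X')\ge j+C\varepsilon N$; the choice $X'=X_0$ is always allowed. We claim that

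$$|P_j(\lambda)|\le u^{-C\varepsilon}|\Omega_{X'}(\lambda)| \tag{5.4}$$

whenever $\lambda$ has distance at least $M^{-a-c-1}$ from the zeros of $\Omega_{X'}$.

Delete from $\Omega_{X'}$ the factors belonging to deep indices. The remaining polynomial $\tilde\Omega$ has degree greater than $j$, and $|\tilde\Omega(\lambda)|\le u^{-C\varepsilon}|\Omega_{X'}(\lambda)|$. By the residue theorem,

$$\frac{P_j(\lambda)}{\tilde\Omega(\lambda)}=\frac1{2\pi\mathrm i}\oint\frac{P_j(\zeta)\,d\zeta}{\tilde\Omega(\zeta)(\lambda-\zeta)},$$

where the contour consists of circles of radius $u^{1+7\varepsilon}$ about the zeros of $\tilde\Omega$. On these circles $|\tilde\Omega|\ge u^{1+C\varepsilon}$, by Lemma 4.1 and $m_i-Y_i\le1$. Lemma 5.3 now gives (5.4).

(a) Let $k\le n$ be the first index with $\beta_k<M^{-a-1}$. We begin with the argument of Strakoš [15, Theorem 4.1]. The vector $(z_0(i),\dots,z_{k-1}(i))^T$ has norm at least $N^{-4}$, and its image under $T_k-\lambda_iI$ has norm at most $2M^{-a-1}$. So $T_k$ has an eigenvalue within $2N^4M^{-a-1}$ of every $\lambda_i$. By (4.3) these eigenvalues are distinct.

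Put $r_1=u^{X_1/\nu}$ and $r_2=u^{X_2/\nu}$. By interlacing, $P_{k-1}$ has at least $t=\nu(\sqrt a-X_2)-O(1)$ zeros within $2r_2$ of $\lambda_1$. On the circle $|\lambda-\lambda_1|=r_1$, (5.4) and Lemma 4.1 give $|P_{k-1}|\le u^{-C\varepsilon}$. Divide out these zeros and apply the maximum principle:

$$|P_{k-1}(\lambda_1-r_2)|\le u^{-C\varepsilon}(4r_2/r_1)^t=u^{(X_2-X_1)(\sqrt a-X_2)-C\varepsilon+o(1)} .$$

On the other hand, $(\lambda I-T_j)(P_0,\dots,P_{j-1})^T=\beta_jP_je_j$ and $P_0=1$. Hence $\beta_j|P_j(\lambda)|$ is at least the distance from $\lambda$ to the spectrum of $T_j$. This gives $|P_{k-1}(\lambda_1-r_2)|\ge M^{-C}$, a contradiction for small $\varepsilon$.

(b) Apply (5.4) with $X'=X_0$ and $\lambda=0$.

(c) Put $\Phi=y\circ\Psi^{-1}$. From the description of $\Psi$ we have $\Phi'(t)\ge\min(t,\frac12)$. Since $|P_j(-1)|\ge1/(\beta_1\cdots\beta_j)$, inequalities (4.4) and (5.4) give

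$$u^{\Phi(j/\nu)+C\varepsilon}\le\beta_1\cdots\beta_j\le u^{\Phi(j/\nu)-C\varepsilon},\qquad j\le n. \tag{5.5}$$

Fix $0<\tau\le\min(1/20,\sqrt a/5)$ so small that (S2) applies to $21\tau\nu$ steps. Let $k$ be the last index with $h_k\ne0$. If $k\le20\tau\nu$, then $z_0,\dots,z_k$ are within $u^{4/5}$ of the exact, orthonormal Lanczos vectors, and $\|\sum h_jz_j\|\ge\frac12$.

Otherwise put $d=\lfloor\tau\nu\rfloor$ and $s=k-d$. By (5.5),

$$\beta_{s+1}\cdots\beta_k\le u^{10\tau^2-C\varepsilon}.$$

Let $J$ be the derivative of $\sum h_jz_j$ with respect to $f_s$. If the recurrence coefficients were held fixed, it would be $\pi(D)$, where $\pi$ is a polynomial of degree $d$ with leading coefficient $h_k/(\beta_{s+1}\cdots\beta_k)$. The variation of the $2d$ coefficients adds a matrix of rank at most $2d$.

The $5d$ largest eigenvalues are separated by at least $\rho^{5d}/(2N)$, and $\rho^{5d^2}=u^{5\tau^2+o(1)}$. The leading coefficient of $\pi$ is its divided difference at any $d+1$ of them. So at most $d$ of them have $|\pi(\lambda_i)|<u^{-4\tau^2}$. Hence $J$ has at least $2d$ singular values not smaller than $u^{-4\tau^2}$.

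Fix all errors except $f_s$. Consider the values of $f_s$ for which the orbit has not been discarded and $\|\sum h_jz_j\|<u^{1-\tau^2}$. Linearize at one such value by (S2). The projections of all such values on a certain subspace of dimension $2d$ then lie in a ball of radius $3u^{1+3\tau^2}$. They have probability at most $N^Nu^{6\tau^2d}$.

There are only $(2M^H+1)^{n+1}=u^{-O(1)}$ vectors $h$. The union of these events is therefore negligible, with an exponent independent of $H$. ∎

## 6. THE LOWER BOUND FOR FLOATING-POINT VECTORS

From now on, probabilities refer to $G$. We first record a small ball estimate.

LEMMA 6.1. *Let each of $v_1,\dots,v_t$ have distance at least $\varsigma$ from the span of its predecessors. Let $I_1,\dots,I_t$ be sets of coordinates, and let $\sqrt N r\le\varsigma$. The probability that $\|(Gv_l)_{I_l}\|\le r$ for all $l$ is at most*
$$(\sqrt N r/\varsigma)^{\sum|I_l|-t(t+2)} .$$

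*Proof.* Given the preceding images, $Gv_l$ is a fixed vector plus a uniform point on a sphere of radius at least $\varsigma$, in a subspace of codimension less than $t$. If $e=|I_l|-t-2>0$, project onto an $e$-dimensional subspace of its intersection with $\mathbb R^{I_l}$. The projection of the uniform measure on the unit sphere has density at most $(N/2\pi)^{e/2}$. So the conditional probability is at most $(\sqrt Nr/\varsigma)^e$. ∎

Let $\varepsilon\in(0,\frac12)$ be a new small parameter, and put $\theta=M^{-\varepsilon}$. Let $\Delta$ be the power of two in $(\theta u/2,\theta u]$. Every floating-point number of modulus at least $\theta$ lies in $\Delta\mathbb Z$. The next lemma shows that smaller entries are rare.

LEMMA 6.2. *With probability tending to one, for every orbit regular up to $k\le n$, the vectors $Gz_0,\dots,Gz_k$ have altogether at most $\varepsilon N^2$ entries of modulus less than $\theta$.*

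*Proof.* Fix an integer $d$. Any $d$ consecutive vectors are orthonormal up to $M^{O(1)}u$. Indeed, for $\omega_{lj}=z_l^Tz_j-\delta_{lj}$ and $l<j$, the symmetry of $D$ gives Paige's relation

$$\beta_{j+1}\omega_{l,j+1}-\beta_l\omega_{l-1,j}=(\alpha_l-\alpha_j)\omega_{lj}+\beta_{l+1}\omega_{l+1,j}-\beta_j\omega_{l,j-1}+O(Mu).$$

After multiplication by $\beta_{l+1}\cdots\beta_j$, the left side telescopes in $l$ for fixed $j-l$. The claim follows from (4.1) by induction on $j-l$.

Consider the $N\times d$ matrices formed by $d$ consecutive vectors of regular orbits. Round the relevant recurrence coefficients to a sufficiently fine grid with $M^{O(1)}$ points. Each row then lies within $\theta/N$ of a two-dimensional space, the solution space of the rounded scalar recurrence. The matrices are therefore covered by $M^{O(1)}(CN/\theta)^{2N}$ sets of diameter at most $\theta$. Choose one such matrix $Z$ in each set.

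By Lemma 6.1, $GZ$ has $3N$ entries of modulus below $2\theta$ with probability at most $2^{Nd}(4N\theta)^{3N-d(d+2)}$. The sum over the chosen matrices is $M^{O(1)}N^{O(N)}\theta^{N}$, which tends to zero.

Thus every $d$ consecutive vectors have fewer than $3N$ small entries. The total is at most $3N(n+1)/d+dN$, which is below $\varepsilon N^2$ for a large fixed $d$. ∎

Put $\delta=uM^{-a-4}$. The next lemma says that vectors without small integer relations fit the grid hardly more often than independent vectors would. It allows more than $N$ vectors. The use of characteristic functions for quantization errors is classical [14]; for discretized linear maps see [16].

LEMMA 6.3. *Given $\gamma\in(0,1)$ and $\varepsilon$, there is an $H$ with the following property. Let $\Xi$ have $k\le n$ columns of norm at most $2$, and suppose that*
$$\|\Xi h\|\ge\tfrac12u^{1-\gamma}\qquad\text{for all integer vectors $h$ with }0<\|h\|_\infty\le M^H .$$
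*Then the probability that all but at most $\varepsilon N^2$ entries of $G\Xi$ lie within $\delta$ of $\Delta\mathbb Z$ is at most $(\delta/u)^{Nk}u^{-C\varepsilon N}$.*

*Proof.* Put $Q=\Delta/\delta$, so that $M\le Q\le M^{a+4}$. Let $V$ be the span of the last $d=\lceil\varepsilon N\rceil$ rows of $G$. With $\Pi_V$ denoting the orthogonal projection onto $V$, put

$$\mathcal B(V)=\{h\in\mathbb Z^k:\ \|h\|_\infty\le Q,\ \|\Pi_V\Xi h\|<u^{1-\gamma/2}\}.$$

*The set $\mathcal B(V)$ is small.* Suppose $|\mathcal B(V)|>Q^{\varepsilon N}$. A subspace of dimension $r$ contains at most $(2Q+1)^r$ integer points of the cube. So $\mathcal B(V)$ contains at least $\varepsilon N/2$ linearly independent vectors.

Let $t$ be a fixed integer, and form their combinations with integer coefficients between $0$ and $M^{4t/\varepsilon}$. This gives at least $u^{-2t}$ distinct vectors $h$. For a suitable $H=H(t,\varepsilon)$ they satisfy

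$$\|h\|_\infty\le\tfrac12M^H,\qquad \|\Pi_V\Xi h\|\le M^Hu^{1-\gamma/2}.$$

Their images $\Xi h$ lie in a ball of radius $M^{H+1}$ and are separated by $\frac12u^{1-\gamma}$. By a volume comparison, fewer than $u^{-2t}$ such points can lie within $\frac18u^{1-\gamma}$ of a subspace of dimension less than $t$. We can therefore select $t$ images, each at distance at least $\frac18u^{1-\gamma}$ from the span of its predecessors.

There are $u^{-O(1)}$ possible selections. By Lemma 6.1,

$$\Pr\bigl(|\mathcal B(V)|>Q^{\varepsilon N}\bigr)\le u^{-O(1)}\bigl(M^{H+1}u^{\gamma/2}\bigr)^{td-t(t+2)}\le u^{\gamma\varepsilon tN/3}.$$

Choose $t$ so large that this is at most $(\delta/u)^{Nn}=u^{(a+4)n}$. This fixes $H$.

*Counting row by row.* Fix the positions of the exceptional entries, in one of at most $2^{Nn}$ ways. Reveal the first $N-d$ rows of $G$ in turn. Given its predecessors, a row $g$ is uniform on the unit sphere of their orthogonal complement $V'$. Since $V'\supset V$, we have $\mathcal B(V')\subset\mathcal B(V)$.

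The indicator of the real numbers within $1/Q$ of an integer is majorized by a multiple of a Fejér kernel, of degree at most $Q$ and with coefficients in $[0,10/Q]$. The Bessel function formula for the Fourier transform of the sphere gives

$$\bigl|\mathbb E\exp(2\pi\mathrm i\,g^Tv/\Delta)\bigr|\le\bigl(N\Delta/\|\Pi_{V'}v\|\bigr)^{\dim V'/2-1}.$$

Multiply the majorants of the $e$ nonexceptional entries of the row, and take expectations. The Fourier transforms at the frequencies $h\notin\mathcal B(V')$ sum in modulus to at most

$$(2Q+1)^n(Nu^{\gamma/2})^{d/2-1}\le1.$$

So the row fits the grid with conditional probability at most $(10/Q)^e(|\mathcal B(V')|+1)$.

Stop if $|\mathcal B(V')|$ exceeds $Q^{\varepsilon N}$, since that event was estimated above. The exponents $e$ sum to at least $Nk-C\varepsilon N^2$. The remaining probability is thus at most

$$2^{Nn}(10/Q)^{Nk-C\varepsilon N^2}(2Q^{\varepsilon N})^N\le(\delta/u)^{Nk}M^{C\varepsilon N^2}.$$

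Since $M^{N^2}=u^{-N}$, the lemma follows. ∎

*Proof of Theorem 3.1(B).* Let $0<X<\min(\sqrt a,\sigma+\sqrt{2\ell})$. Then $y((X-\sigma)_+)<\ell$, and we may take $\ell'<\ell$. Choose $\gamma$ from Proposition 5.1, then $\varepsilon$ small compared with $\gamma$, and then $H$ from Lemma 6.3.

Consider initial segments $z_0,\dots,z_k$ of orbits, with $k<n$ and all $\|f_j\|\le4u$. Call a segment *good* if

$$\beta_j\ge\tfrac12M^{-a-1},\qquad |P_j(0)|\le2u^{-\ell'}\qquad(1\le j\le k+1),$$

and if its vectors satisfy (c) with the bound $\frac12u^{1-\gamma}$. Let $\mathcal E_k$ be the set of segments that are not good although all their proper initial segments are good. This set does not depend on $G$.

Partition $\mathbb R^{N(k+1)}$ into cubes of side $\delta/\sqrt N$, and consider a cube that meets $\mathcal E_k$. Within it each $z_j$ varies by at most $\delta$. By induction in (1.1), the coefficients vary by $N^{O(1)}\delta$, and the errors $f_j$ by at most $M^{a+2}\delta\le u$. So every point of the cube is an orbit segment.

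Every such point violates (a), (b), or (c). The factors of two leave room for the variation: this is clear for (a) and (c), and for (b) it follows from $|P_j(0)|=\det T_j/(\beta_1\cdots\beta_j)$ and $T_j\ge I/(2\kappa)$.

The map from the errors to the orbit is triangular with identity diagonal blocks, so it preserves volume. By Proposition 5.1, the number of cubes meeting $\mathcal E_k$ is at most

$$u^{\gamma N}\bigl(10\sqrt N\,u/\delta\bigr)^{N(k+1)} .$$

Choose a point of $\mathcal E_k$ in each of them, and let $\Xi$ consist of its first $k$ vectors. These satisfy the hypothesis of Lemma 6.3.

Suppose that $G$ satisfies Lemma 6.2 and that some run has a segment in $\mathcal E_k$. The vectors $Gz_j=q_j$ are floating-point vectors. Therefore, for the corresponding cube, all but at most $\varepsilon N^2$ entries of $G\Xi$ lie within $\delta$ of $\Delta\mathbb Z$. Summing Lemma 6.3 over all cubes and all $k$, we bound the probability of this event by

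$$n\,u^{\gamma N}\,(10\sqrt N)^{Nn}\,(u/\delta)^N\,u^{-C\varepsilon N}=u^{(\gamma-C\varepsilon-o(1))N}\to0 .$$

With probability tending to one, all segments of all runs are therefore good. By (4.2), every run then has $k(\rho,L)>n=\lfloor\nu\Psi(X)\rfloor$. Since $X$ can be taken arbitrarily close to $\min(n_0,N)/\nu$, the theorem is proved. ∎

## 7. CONCLUDING REMARKS

In our limit and for $\rho\le\rho^*$, the bound that follows from Greenbaum's theory gives the true iteration count for all but a vanishing fraction of eigenvector bases. Storing the vectors in $p$ bits is enough to cause the whole delay.

Three questions remain open. First, for $\rho>\rho^*$ our two bounds need not agree. We expect $K(a)$ to be the limit there too, but our lower bound for $\beta_k$ uses eigenvalues that have not yet been resolved. Second, we have not treated implementations that round every intermediate operation to $p$ bits, such as the usual Hestenes–Stiefel recurrences. Third, the counting argument needs $p/(N\log N)\to\infty$, so it says nothing about large $N$ at a fixed precision.
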